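# Loss-based cross-validation of the robust equivariant k nearest neighbour estimator is inconsistent for generic error densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the choice of k for the k nearest neighbour (kNN) M-estimator standardized by the local median absolute deviation. The covariates are stationary and ergodic with an atomless law, the regression function is bounded and continuous, and the errors are i.i.d. with finite variance. Fix any piecewise smooth loss of the residual and the fitted scale, of at most quadratic growth and uniquely minimized at zero residual. We prove that leave-one-out cross-validation fails for an open dense set of error densities, simultaneously for all such designs and regression functions. If k is searched up to o(n), the selected k stays bounded and the estimator is inconsistent. If all k are searched, the fitted pair of location and scale is still inconsistent. We give explicit examples for the squared loss and prove that a rank criterion is consistent.

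**Keywords:** Functional data, kNN estimation, robust equivariant regression, median absolute deviation, cross-validation.

## 1. Introduction

Robust nonparametric regression replaces a local average by a local M-estimate in the sense of [9]. To make the result independent of the unit of measurement, the residuals are divided by a local scale, usually the median absolute deviation (MAD). Such estimators were studied for dependent data in [3]. For functional covariates, see [2] when the scale is fixed and [4] when it is estimated.

Guenani, Bouabsa and Attouch [8] combine the local MAD with kNN weights. Their theory concerns a deterministic k, while their simulations choose k by least squares cross-validation. This raises a question: is the estimator still consistent when k is chosen in this way, and if not, which loss should be used instead?

Earlier results suggest that a suitable loss exists. Cross-validation is consistent for kNN averages [13] and nearly optimal for them [1]. For robust smoothers, the usual advice is to use the absolute value or a Huber-type loss [17, 12]. Leung [12] proves asymptotic optimality in a model where the smoother and the criterion have the same target. In functional regression, [10] treats a data-driven k confined to a deterministic interval on which every choice is consistent.

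It is also known that a loss which does not match the target can rank forecasts wrongly [7], and that some functionals related to the MAD have no matching loss [6]. In classification, such a mismatch can make a finite sample score better than an infinite one, which is called dipping in [15]. These results do not determine what cross-validation selects.

We show that, for the estimator of [8], dipping is generic for every loss in a wide class, and that it makes cross-validation inconsistent. The set of bad error densities does not depend on the design or the regression function. It comes arbitrarily close to the Gaussian density. To our knowledge, no such result has been obtained before.

The proof uses two known effects: a quantile has a skewed limit law at a jump of the density (see [11]), and an estimated scale affects an M-estimate to first order under asymmetry [5]. The new step is to show that no loss in the class is insensitive to the resulting bias on an open set of densities.

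Section 2 contains the definitions and hypotheses, and Section 3 the technical tools. The main results are stated in Section 4 and proved in Section 5. Section 6 gives explicit examples for least squares.

## 2. Basic definitions and hypotheses

### 2.1 The equivariant functional

We identify a law $G$ on $\mathbb R$ with its distribution function and write $\|\cdot\|$ for the supremum norm. Let $M(G)$ be the midpoint of the interval of medians of $G$. Let $t(G)$ be the median, in the same sense, of $|w-M(G)|$ under $G$.

If $t(G)>0$, let $\vartheta(G)$ be the midpoint of the interval of solutions $x$ of

$$\int\Gamma\Big(\frac{w-x}{t(G)}\Big)\,dG(w)=0,$$

where $\Gamma$ is a score function. If $t(G)=0$, put $\vartheta(G)=M(G)$. We write $T(G)=(\vartheta(G),t(G))$.

A law is called *regular* if it has no atoms and its support is an interval. The targets $\vartheta(z)$ and $t(z)$ are the components of $T(F(\cdot|z))$, where $F(\cdot|z)$ is the conditional law of the response.

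### 2.2 The kNN estimator and cross-validation

We observe $(Z_i,W_i)$, $1\le i\le n$, in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a complete separable metric space. Let $N_{i,k}$ consist of the indices $j\ne i$ of the $k$ covariates nearest to $Z_i$, with ties broken by index. Let $H_{i,k}$ be the largest of these $k$ distances. For a kernel $L$, and with $0/0=0$, put

$$\hat F_{i,k}(w)=\frac{\sum_{j\in N_{i,k}}L(d(Z_i,Z_j)/H_{i,k})\,\mathbb I_{\{W_j\le w\}}}{\sum_{j\in N_{i,k}}L(d(Z_i,Z_j)/H_{i,k})},\qquad(\hat\vartheta_{i,k},\hat t_{i,k})=T(\hat F_{i,k}).$$

Let $K_n\le n-1$ tend to infinity. Given a loss $\ell$, let $\hat k$ be any minimizer over $1\le k\le K_n$ of

$$CV(k)=\frac1n\sum_{i=1}^n\ell(W_i-\hat\vartheta_{i,k},\,\hat t_{i,k}).$$

We measure the error of the location, and that of the pair, by

$$e_n(k)=\frac1n\sum_i 1\wedge|\hat\vartheta_{i,k}-\vartheta(Z_i)|,\qquad e_n^*(k)=\frac1n\sum_i1\wedge|T(\hat F_{i,k})-T(F(\cdot|Z_i))|.$$

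### 2.3 The risk of a sample of size k

Let $\varepsilon_1,\varepsilon_2,\dots$ be i.i.d. with density $f$ and distribution function $F$. Let $A$ be the constant in (A3) below. For $v\in[1,A]^k$, put

$$G_v=\frac{\sum_jv_j\delta_{\varepsilon_j}}{\sum_jv_j},\qquad\sigma(v)=\frac{(\sum_jv_j^2)^{1/2}}{\sum_jv_j}\in[k^{-1/2},Ak^{-1/2}].$$

Define

$$\Lambda(x,s)=\int\ell(w-x,s)f(w)\,dw,\qquad R(v)=\mathbb E\Lambda(T(G_v)),\qquad R_\infty=\Lambda(T(F)).$$

Let $R_k^+$ and $R_k^-$ be the supremum and infimum of $R(v)$ over $[1,A]^k$. They coincide for the box kernel, where $A=1$. We say that $f$ *dips at* $k$ if $R_k^+<R_\infty$.

### 2.4 Hypotheses

Throughout, $C$ denotes a positive constant that may change from line to line.

- **(A1)** The sequence $(Z_i)$ is stationary and ergodic, and its marginal law $\mu$ has no atoms.
- **(A2)** $W_i=r(Z_i)+\varepsilon_i$, with $r$ bounded and continuous. The errors are i.i.d. and independent of the covariates. Their law $F$ is regular, with a density $f$ and finite variance.
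- **(A3)** $L$ is measurable and $1\le L\le A$ on $[0,1]$.
- **(A4)** $\Gamma$ is odd, bounded, nondecreasing and Lipschitz. It is $C^1$ outside a finite set not containing $0$, and $\Gamma'(0)>0$.
- **(A5)** The loss is measurable on $\mathbb R\times[0,\infty)$ and satisfies:
  - (A5a) $0\le\ell(u,s)\le C(1+u^2+s^2)$, and $\ell(u,s)>\ell(0,s)$ for $u\ne0$, $s>0$.
  - (A5b) $\ell$ is locally Lipschitz on $\mathbb R\times(0,\infty)$, with gradient $O(1+u^2)$ locally uniformly in $s$. For each $s>0$, it is $C^1$ near $(u,s)$ for all but finitely many $u$.

For the positive result, (A2) is replaced by a weaker hypothesis.

- **(A2′)** Given the covariates, the $W_i$ are independent with laws $F(\cdot|Z_i)$. Each $F(\cdot|z)$ is regular, and $z\mapsto F(\cdot|z)$ is continuous for $\|\cdot\|$.

**Comments on the hypotheses.** Assumption (A1) includes strongly mixing covariates with any mixing rate. In (A2) the dependence lies in the covariates, as in the simulations of [8]. After normalization, (A3) covers all kernels bounded above and away from zero on $[0,1]$. Assumption (A4) covers Huber's score, $\arctan$ and $\tanh$.

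Assumption (A5) covers $\ell=\rho(u)$, where $\rho$ is the square, the absolute value, Huber's loss or Tukey's loss. It also covers $\rho(u/(s+s_0))$ for any $s_0>0$, with or without the added term $\log(1+s/s_0)$.

## 3. Technical tools and their proofs

Assumptions (A3) and (A4) are in force throughout, and (A5) whenever $\ell$ appears.

**Lemma 3.1.**

(a) $\vartheta(G)$ lies in the convex hull of the support of $G$.

(b) There is $q\in(0,1/2)$, depending only on $\Gamma$, such that $G([-a,a])\ge1-q$ implies $|\vartheta(G)|\le3a$ and $t(G)\le2a$. Consequently $|T(G)|\le C\int|w|\,dG$.

(c) At a regular law $F$, the median, the MAD and the root are unique, and $t(F)>0$. Moreover, $M$ and $T$ are continuous at $F$ for $\|\cdot\|$.

*Proof.* Part (a) holds because $\Gamma(y)$ has the sign of $y$.

In (b), $q<1/2$ gives $|M(G)|\le a$ and $t(G)\le2a$. If $t(G)>0$ and $x>3a$, the estimating integral is at most $-(1-q)\Gamma(1)+q\Gamma(\infty)$, which is negative for small $q$. The case $x<-3a$ is symmetric. Markov's inequality gives the last assertion.

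In (c), the laws of $w$ and $|w-M(F)|$ are regular, so their medians are unique and $t(F)>0$. If $x<x'$ were both roots, monotonicity would force the two integrands to agree $F$-almost everywhere. But they have opposite signs on $(x,x')$, which has positive mass.

If $\|G_n-F\|\to0$, uniqueness gives $M(G_n)\to M(F)$ and then $t(G_n)\to t(F)$. The estimating integrals are monotone in $x$ and converge pointwise, so their roots converge. ∎

**Lemma 3.2.** Let $G$ be the empirical law of $k$ independent real variables, weighted by $v\in[1,A]^k$. Then

$$\mathbb P\big(\|G-\mathbb EG\|>(4+y)\sigma(v)\big)\le e^{-2y^2},\qquad y>0.$$

*Proof.* Symmetrization and Doob's $L^2$ inequality give $\mathbb E\|G-\mathbb EG\|\le4\sigma(v)$. Apply the bounded differences inequality. ∎

Under (A1), choose compact subsets of the support of $\mu$ whose masses tend to one. Almost surely, their empirical frequencies converge to their masses, and the empirical law of the covariates converges weakly to $\mu$. We fix such a realization and work conditionally on it. The unconditional statements follow by dominated convergence.

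**Lemma 3.3.** Assume (A1) and (A2′), and let $k_n=o(n)$.

(a) Let $\Phi$ be a continuous map from $\mathcal F$ to a metric space, and let $\delta>0$. For all but $o(n)$ indices $i$, every $j\in N_{i,k_n}$ has $\Phi(Z_j)$ within $\delta$ of $\Phi(Z_i)$.

(b) Let $Y_{i,n}$ be a function of the responses indexed by $\{i\}\cup N_{i,k_n}$. If these variables are uniformly integrable, then $n^{-1}\sum_i(Y_{i,n}-\mathbb EY_{i,n})\to0$ in probability.

*Proof.* Take one of the chosen compact sets $S$ and cover it by $J$ sets of diameter at most $h$. If $Z_i$ lies in a set containing more than $k_n$ covariates, then $H_{i,k_n}\le h$. At most $Jk_n$ other covariates lie in $S$. Hence, for every $h>0$, only $o(n)$ indices have $H_{i,k_n}>h$.

By compactness, for small $h$ the conditions $z\in S$ and $d(z,z')\le h$ place $\Phi(z')$ within $\delta$ of $\Phi(z)$. This proves (a).

If the index sets of $i$ and $j$ meet and both radii are at most $h$, then $d(Z_i,Z_j)\le2h$. The upper limit of the proportion of such pairs is at most $(\mu\otimes\mu)\{d\le2h\}$. This tends to zero with $h$, since $\mu$ has no atoms. So all but $o(n^2)$ pairs $(Y_{i,n},Y_{j,n})$ are independent. Truncation and Chebyshev's inequality give (b). ∎

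We next introduce the sensitivity of the loss to an error in the MAD. Let $f$ be a positive density on $\mathbb R$ with finite variance, and write $T(F)=(x,s)$. Put $y=(w-x)/s$ and define four functions of $w$:

$$P_1=\Gamma'(y),\qquad P_2=y\Gamma'(y),\qquad Q_1=\partial_u\ell(w-x,s),\qquad Q_2=\partial_s\ell(w-x,s).$$

Write $\langle P,h\rangle=\int Ph\,dw$ and $\lambda(x',s')=\int\Gamma((w-x')/s')f(w)\,dw$. By dominated convergence, $\lambda$ and $\Lambda$ are differentiable at $(x,s)$, and $\lambda_x=-\langle P_1,f\rangle/s<0$. Define

$$D(f)=\Lambda_s-\Lambda_x\frac{\lambda_s}{\lambda_x}=\langle Q_2,f\rangle+\frac{\langle Q_1,f\rangle\langle P_2,f\rangle}{\langle P_1,f\rangle}.\tag{1}$$

**Lemma 3.4.** Let $f$ be a positive density with finite variance, median $m$ and MAD $s$. Suppose that $f$ is continuous except at $m+s$, where it has finite positive left and right limits $a_-$ and $a_+$. If $(a_+-a_-)D(f)>0$, then $f$ dips at every sufficiently large $k$.

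*Proof.* Take any sequence $v_k\in[1,A]^k$. Write $G=G_{v_k}$, $\sigma=\sigma(v_k)$, $\hat m=M(G)$ and $(\hat x,\hat s)=T(G)$. Put $B_k=(G-F)/\sigma$.

*Step 1: a local bound.* When $\|G-F\|$ is small, $\hat s>0$, and the definitions give

$$G(\hat m-)\le\tfrac12\le G(\hat m),\qquad G\{|w-\hat m|<\hat s\}\le\tfrac12\le G\{|w-\hat m|\le\hat s\}.\tag{2}$$

Integration by parts in the estimating equation gives

$$\lambda(\hat x,\hat s)=\sigma\int B_k(\hat x+\hat sy)\Gamma'(y)\,dy.\tag{3}$$

Thus $|F(\hat m)-\frac12|$, $|F(\hat m+\hat s)-F(\hat m-\hat s)-\frac12|$ and $|\lambda(\hat x,\hat s)|$ are at most $C\|G-F\|$. The density is locally bounded above and below, and $\lambda_x\ne0$. By Lemma 3.1(c), there is therefore $\delta_0>0$ such that

$$|\hat m-m|+|\hat s-s|+|\hat x-x|\le C\|G-F\|\quad\text{when }\|G-F\|\le\delta_0.\tag{4}$$

*Step 2: the limit law.* We use the weighted empirical limit theorem [16, Section 3.3]: if $F$ is continuous and $\max_jv_j^2/\sum_jv_j^2\to0$, then $B_k$ converges weakly, for the supremum norm, to $B\circ F$, where $B$ is a Brownian bridge. The limit is continuous. Hence the random arguments of $B_k$ in (2) and (3) may be replaced by their limits, at a cost $o_P(1)$.

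Put $b=f(m-s)$ and $U_k=(\hat m+\hat s-m-s)/\sigma$. The first relation in (2) yields

$$(\hat m-m)/\sigma=-B_k(m)/f(m)+o_P(1).$$

Expanding $F$ on each side of $m+s$ in the second relation yields

$$(a_++b)U_k^+-(a_-+b)U_k^-=B_k(m-s)-B_k(m+s)-\frac{2b}{f(m)}B_k(m)+o_P(1),$$

where $U_k^\pm$ are the positive and negative parts. The right side converges to a nondegenerate centred normal variable $\xi$. Hence $U_k$ converges in law, jointly with $B_k$, to

$$U=\frac{\xi^+}{a_++b}-\frac{\xi^-}{a_-+b},\qquad\mathbb EU=\frac{(a_--a_+)\,\mathbb E\xi^+}{(a_++b)(a_-+b)}.$$

By (3),

$$\frac{\lambda_x(\hat x-x)+\lambda_s(\hat s-s)}{\sigma}=\int B_k(x+sy)\Gamma'(y)\,dy+o_P(1).$$

It follows that $(\Lambda(\hat x,\hat s)-R_\infty)/\sigma$ converges in law to $D(f)U+V$, where $V$ is a centred linear functional of the bridge.

*Step 3: expectations.* On $\{\|G-F\|\le\delta_0\}$, this ratio is bounded in absolute value by $C\|B_k\|$, by (4). That bound is uniformly integrable by Lemma 3.2.

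On the complement, use $\Lambda(T(G))\le C(1+k^{-1}\sum_j\varepsilon_j^2)$, which follows from Lemma 3.1(b). Changing one $\varepsilon_j$ moves $G$ by at most $A/k$. So the complement has probability at most $Ce^{-k/C}$, even conditionally on $\varepsilon_j$, and its contribution is exponentially small. Therefore

$$\frac{R(v_k)-R_\infty}{\sigma(v_k)}\longrightarrow D(f)\,\mathbb EU<0.$$

Choose $v_k$ with $R(v_k)\ge R_k^+-1/k$ to conclude. ∎

Let $\mathcal D$ be the set of positive, bounded, continuous densities on $\mathbb R$ with finite variance. We give it the distance $\|f-g\|+\|f-g\|_*$, where $\|h\|_*=\int(1+w^2)|h(w)|\,dw$. The next argument is related to Osband's principle for scoring functions (see [7]), but the identity to be solved is quadratic in the law.

**Lemma 3.5.** The set $\{f\in\mathcal D:D(f)\ne0\}$ is dense in $\mathcal D$.

*Proof.* Suppose that $D=0$ on a nonempty open set $\mathcal U$.

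*Step 1: the triples $(m,s,x)=(M,t,\vartheta)$ attained on $\mathcal U$ form an open set.* For a given triple, put

$$\phi_0=1,\quad\phi_1=\operatorname{sign}(w-m),\quad\phi_2=\operatorname{sign}(|w-m|-s),\quad\phi_3=\Gamma((w-x)/s).$$

A density $f\in\mathcal D$ has this triple exactly when $\langle\phi_j,f\rangle=0$ for $j=1,2,3$.

The four functions are linearly independent, as one sees from their jumps and the nonconstancy of $\Gamma$. So there are $h_0,\dots,h_3\in C_c(\mathbb R)$ for which the matrix $(\langle\phi_i,h_j\rangle)$ is invertible. This matrix is continuous in the triple.

Start from $f\in\mathcal U$. For any nearby triple, we can then solve the three equations, together with the condition of total mass one, by $f+\sum_jc_jh_j$ with small $c_j$. This density lies in $\mathcal U$.

Consequently there is an open interval $I\subset(0,\infty)$ with the following property. For each $s\in I$, some $f\in\mathcal U$ has a triple $(m,s,x)$ such that $P_1,P_2,Q_1,Q_2$ are continuous at $m$ and $m\pm s$. Indeed, only finitely many values of $m-x$ must be avoided. Fix such $s$ and $f$.

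*Step 2: a quadratic identity.* Let

$$E_0=\{h\in C_c(\mathbb R):\langle\phi_j,h\rangle=0,\ 0\le j\le3\},\qquad E=\mathbb Rf+E_0.$$

For $h\in E_0$ and small $\tau$, the density $f+\tau h$ lies in $\mathcal U$ and has the same triple as $f$. By (1), it satisfies

$$\langle P_1,g\rangle\langle Q_2,g\rangle+\langle P_2,g\rangle\langle Q_1,g\rangle=0\tag{5}$$

with $g=f+\tau h$. The left side is a polynomial in $\tau$ and is homogeneous in $g$. So (5) holds for all $g\in E$.

We shall use the following fact.

(∗) If a linear combination $\chi$ of $P_1,P_2,Q_1,Q_2$ annihilates $E$, then it is almost everywhere a multiple of $\phi_3$.

Indeed, since $\chi$ annihilates $E_0$, it equals $\sum_jc_j\phi_j$ almost everywhere. Continuity at $m$ and $m+s$ gives $c_1=c_2=0$. Then $\langle\chi,f\rangle=0$ gives $c_0=0$.

*Step 3: solving the identity.* The forms $P_1$ and $P_2$ are linearly independent on $E$. Otherwise (∗) gives $(\alpha+\beta y)\Gamma'(y)=\gamma\Gamma(y)$ almost everywhere, with $(\alpha,\beta)\ne(0,0)$. Letting $y\to0$ gives $\alpha=0$ and then $\gamma=\beta$. Hence $y\Gamma'=\Gamma$, so $\Gamma$ is linear, contrary to (A4).

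On the kernel of $P_1$ in $E$, the form $P_2$ is thus nonzero, and (5) forces $Q_1$ to vanish there. So $Q_1=-cP_1$ on $E$ for some $c$, and then (5) gives $Q_2=cP_2$ on $E$. By (∗), there are constants $a,b$ such that, for almost every $y$,

$$\partial_u\ell(sy,s)=-c\Gamma'(y)+a\Gamma(y),\qquad\partial_s\ell(sy,s)=cy\Gamma'(y)+b\Gamma(y).$$

Since $\ell(\cdot,s)$ has a strict minimum at $0$ and $\Gamma'(0)>0$, we must have $c=0$ and $a>0$. Thus, for every $s\in I$ and almost every $u$,

$$\partial_u\ell(u,s)=a(s)\Gamma(u/s),\qquad\partial_s\ell(u,s)=b(s)\Gamma(u/s).\tag{6}$$

*Step 4: the contradiction.* The first identity in (6) makes $\ell$ even in $u$ on $\mathbb R\times I$, so $\partial_s\ell$ is even in $u$. The second makes it odd. Hence $\partial_s\ell=0$ almost everywhere, and the locally Lipschitz function $\ell$ does not depend on $s\in I$.

Therefore $a(s)\Gamma(u/s)$ does not depend on $s$. Letting $u\to\infty$ shows that $a(s)$ is constant. Differentiating at $u=0$ shows that $a(s)/s$ is constant. These statements are incompatible with $a(s)>0$. ∎

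## 4. Main results

We first relate cross-validation to the error law.

**Theorem 4.1.** Assume (A1)–(A5), and suppose that $f$ dips at some $k_0$. There are $c>0$ and $K<\infty$, depending only on $f,\ell,\Gamma,A$, with the following properties.

(i) $\mathbb P(e_n^*(\hat k)\ge c)\to1$. If $\ell$ does not depend on $s$, then also $\mathbb P(e_n(\hat k)\ge c)\to1$.

(ii) If $K_n=o(n)$, then

$$\mathbb P\big(\hat k\le K\text{ and }e_n(\hat k)\ge c\big)\to1.$$

In the other direction, assume (A1)–(A5), $K_n=o(n)$, and $R_k^->R_\infty$ for every $k$. Then $e_n^*(\hat k)\to0$ in probability.

For the box kernel and $K_n=o(n)$, this decides consistency except in the case where $\min_kR_k^+=R_\infty$. Our main result shows that failure is generic.

**Theorem 4.2.** Let $L$, $\Gamma$ and $\ell$ satisfy (A3)–(A5), and let $k_1\ge1$. The densities that dip at some $k\ge k_1$ form an open dense subset of $\mathcal D$.

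For each of these densities, conclusions (i) and (ii) of Theorem 4.1 hold for every covariate sequence and every regression function allowed by (A1) and (A2).

The proof of Theorem 4.1(i)–(ii) only needs $k_0$ to be a candidate. So removing a fixed number of small values from the search does not prevent generic failure.

Consistency can be restored by validating the conditional distribution function. Let $\tilde k$ minimize, over $1\le k\le K_n$,

$$CV^\circ(k)=\frac1{n^2}\sum_{i,l=1}^n\big(\mathbb I_{\{W_i\le W_l\}}-\hat F_{i,k}(W_l)\big)^2.$$

Criteria of this type were proposed for kernel estimators in [14]. This one uses the responses only through their ranks, so it preserves equivariance under increasing affine maps.

**Theorem 4.3.** Under (A1), (A2′), (A3) and (A4), $e_n^*(\tilde k)\to0$ in probability. No moment condition is needed, and $K_n=n-1$ is allowed.

## 5. Proofs

### 5.1 Proof of Theorem 4.1

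Put $\theta=T(F)$. We establish three estimates.

*Fixed k.* We claim that

$$R_k^--o_P(1)\le CV(k)\le R_k^++o_P(1).\tag{7}$$

By Lemma 3.1(b), the $i$th summand is at most $C(1+\varepsilon_i^2+\sum_{j\in N_{i,k}}\varepsilon_j^2)$. The summands are thus uniformly integrable, and Lemma 3.3(b) allows us to replace them by their expectations.

By equivariance, the $i$th expectation is obtained from some $R(v)$ by shifting the $k$ errors in $G_v$ by the amounts $r(Z_j)-r(Z_i)$. For each $h>0$, these shifts are at most $h$ in absolute value for all but $o(n)$ indices $i$.

Since $\Lambda(T(G_v))\le C\prod_j(1+\varepsilon_j^2)$, the shifts change the expectation by at most $C_k\sup_{|a|\le h}\|f(\cdot-a)-f\|_*$ when $h\le 1$. This tends to zero with $h$, which proves (7).

*Accurate fits.* For each $\eta>0$, there is $\delta>0$ such that, with probability tending to one,

$$e_n^*(k)\le\delta\ \Longrightarrow\ CV(k)\ge R_\infty-\eta\qquad\text{for all }k\le n-1.\tag{8}$$

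To see this, for small $\delta$ put

$$\ell_\delta(w)=\delta^{-1/4}\wedge\inf\{\ell(w-x,s):|(x,s)-\theta|\le\sqrt\delta\}.$$

If $e_n^*(k)\le\delta$, at most $n\sqrt\delta$ fits have error greater than $\sqrt\delta$. Since $\ell\ge0$, we obtain

$$CV(k)\ge\frac1n\sum_i\ell_\delta(\varepsilon_i)-\delta^{1/4}.$$

By monotone convergence, $\mathbb E\ell_\delta(\varepsilon_1)\to R_\infty$ as $\delta\to0$. The law of large numbers gives (8). If $\ell$ does not depend on $s$, the same proof works with $e_n$ in place of $e_n^*$.

*Intermediate k.* If $K_n=o(n)$, then for each $\delta>0$ there is $K$ such that

$$\mathbb P\Big(\max_{K\le k\le K_n}e_n^*(k)\le\delta\Big)\to1.\tag{9}$$

Choose $\delta'>0$ so that $\|G-F\|\le2\delta'$ implies $|T(G)-\theta|\le\delta/4$. By Lemma 3.3(a), all but $o(n)$ indices $i$ satisfy $\|\mathbb E\hat F_{i,k}-F(\cdot|Z_i)\|\le\delta'$ for every $k\le K_n$. By Lemma 3.2 and a sum over $k$, we can choose $K$, depending only on $\delta,\delta',A$, so that

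$$\mathbb P\Big(\max_{k\ge K}\|\hat F_{i,k}-\mathbb E\hat F_{i,k}\|>\delta'\Big)\le\delta/4.$$

For those indices, $\max_{K\le k\le K_n}1\wedge|T(\hat F_{i,k})-T(F(\cdot|Z_i))|$ has expectation at most $\delta/2$. Lemma 3.3(b), applied to these maxima, gives (9).

*Conclusion.* Suppose that $f$ dips at $k_0$, and take $\eta=(R_\infty-R_{k_0}^+)/2$. By (7), with probability tending to one,

$$CV(\hat k)\le CV(k_0)<R_\infty-\eta.$$

Now (8) gives (i). If $K_n=o(n)$, then (9) also gives $\hat k\le K$.

Choose $a>\vartheta(F)$ with $F(a)<1$. By Lemma 3.3, the proportion of indices $i$ whose $K$ nearest responses all exceed $r(Z_i)+a$ tends in probability to $(1-F(a))^K$. At each such index, Lemma 3.1(a) gives $\hat\vartheta_{i,k}-\vartheta(Z_i)>a-\vartheta(F)$ for every $k\le K$. This proves (ii).

For the last assertion, note that $R_k^+\to R_\infty$. This follows from Lemmas 3.1 and 3.2 and the uniform integrability of $k^{-1}\sum_j\varepsilon_j^2$. Given $\delta$, take $K$ from (9) and choose $k'$ with $R_{k'}^+<\min_{k\le K}R_k^-$. By (7), $\mathbb P(\hat k>K)\to1$, and (9) completes the proof. ∎

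### 5.2 Proof of the main result

We have

$$R(v)=\int\ell\big(w_0-\vartheta(G_v),t(G_v)\big)\prod_{j=0}^kf(w_j)\,dw_j,$$

where $G_v$ is built from $w_1,\dots,w_k$. The loss in this integral is at most $C\prod_j(1+w_j^2)$, uniformly in $v$. Hence $R_k^+$ is continuous in $f$ for $\|\cdot\|_*$.

By Lemma 3.1(c) and dominated convergence, $R_\infty$ is also continuous at every regular law with a density and finite variance. Dipping at a given $k$ is therefore an open condition for $\|\cdot\|_*$. This proves openness.

For density, by Lemma 3.5 it suffices to approximate an $f\in\mathcal D$ with $D(f)\ne0$. Let $m$ and $s$ be its median and MAD. Define

$$h(m+s+y)=(1-y)(1-3y)\,\mathbb I_{[0,1]}(y).$$

Then $|h|\le1$ and $\int h=0$, and the only discontinuity of $h$ is a jump of size one at $m+s$.

For small $\eta$, the function $f_\eta=f+\eta h$ is a positive density. Its distribution function agrees with $F$ on $(-\infty,m+s]$, so its median and MAD are still $m$ and $s$.

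Its root $x_\eta$ tends to $x=\vartheta(F)$ as $\eta\to0$. Thus $f_\eta(\cdot+x_\eta)\to f(\cdot+x)$ for $\|\cdot\|_*$, and (1) gives $D(f_\eta)\to D(f)$.

Take $\eta$ small and of the sign of $D(f)$. By Lemma 3.4, $f_\eta$ dips at some $k\ge k_1$. Now replace $h$ by a sufficiently fine mollification $\bar h$, using a compactly supported probability kernel. By the openness just proved, $f+\eta\bar h$ still dips at $k$. It belongs to $\mathcal D$ and lies within $C|\eta|$ of $f$.

The second assertion follows from Theorem 4.1. ∎

### 5.3 Proof of Theorem 4.3

Write $F_i=F(\cdot|Z_i)$. Up to a term that does not depend on $k$, we have $CV^\circ(k)=\Delta(k)-2S(k)$, where

$$\Delta(k)=\frac1{n^2}\sum_{i,l}(\hat F_{i,k}-F_i)^2(W_l),$$

$$S(k)=\frac1{n^2}\sum_{i,l}\big(\mathbb I_{\{W_i\le W_l\}}-F_i(W_l)\big)(\hat F_{i,k}-F_i)(W_l).$$

*The cross term is uniformly small.* The terms with $i=l$ contribute at most $1/n$. Fix $k$ and $l$, and call the other summands $X_i$. Each $X_j$ is centred given all responses other than $W_j$. Hence $\mathbb EX_iX_j=0$ unless $j\in\{i\}\cup N_{i,k}$. It follows that

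$$\mathbb E|S(k)|\le\sqrt{(k+1)/n}+1/n.$$

For $k\ge K$, replace the function $\hat F_{i,k}$ in $S(k)$ by its expectation. The error is at most $n^{-1}\sum_i\max_{k\ge K}\|\hat F_{i,k}-\mathbb E\hat F_{i,k}\|$. By Lemma 3.2, its expectation tends to zero as $K\to\infty$, uniformly in $n$.

After this replacement, the summands with $i\ne l$ are independent, centred and bounded, given $W_l$. Hoeffding's inequality and a union bound over $(k,l)$ show that their averages tend to zero uniformly. Hence $\max_k|S(k)|\to0$ in probability.

With $k_n=\min(K_n,\lfloor\sqrt n\rfloor)$, Lemmas 3.2 and 3.3(a) now give

$$\Delta(\tilde k)\le\Delta(k_n)+o_P(1)=o_P(1).\tag{10}$$

*Passage to the functional.* Let $\nu=\int F(\cdot|z)\,d\mu(z)$. The empirical law $\nu_n$ of the responses satisfies $\|\nu_n-\nu\|\to0$ in probability, by Lemma 3.2, weak convergence of the design and continuity of $\nu$.

Fix $\delta>0$ and one of the compact sets $\mathcal S$ chosen in Section 3. Cover $\mathcal S$ by finitely many open sets of positive $\mu$-mass on which $F(\cdot|z)$ oscillates by at most $\delta/4$. This shows that there is $b>0$ such that $\nu(J)\ge b$ for every interval $J$ having $F(\cdot|z)$-mass at least $\delta$ for some $z\in\mathcal S$.

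If $\|G-F(\cdot|z)\|>2\delta$, then by monotonicity $|G-F(\cdot|z)|\ge\delta$ on an interval of $F(\cdot|z)$-mass $\delta$. So, with probability tending to one, every index with $Z_i\in\mathcal S$ and $\|\hat F_{i,\tilde k}-F_i\|>2\delta$ contributes at least $\delta^2b/(2n)$ to $\Delta(\tilde k)$. By (10), there are $o_P(n)$ such indices.

Finally, $T$ is continuous at each point of the compact family $\{F(\cdot|z):z\in\mathcal S\}$, and hence uniformly so at these points. Let $\delta\to0$ and then $\mu(\mathcal S)\to1$. ∎

## 6. Application to least squares cross-validation

For the criterion used in [8], the failure already occurs for standard error laws. Write $\bar\varepsilon=\mathbb E\varepsilon_1$, and let $g_\tau$ be the density of $e^{\tau N}$ with $N$ standard normal. Dipping is invariant under translation, so the laws below may be centred.

**Proposition 6.1.** Let $\ell(u,s)=u^2$, and assume (A3) and (A4).

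(a) For every $f_0\in\mathcal D$ and every $p\in(0,1]$, the density $(1-p)f_0+pg_\tau$ dips at some $k$ for all large $\tau$.

(b) Take the box kernel. Let $F$ be regular with finite variance and a density $f$ that is positive and $C^1$ near its median $m$. Suppose that

$$(\bar\varepsilon-m)\,\frac{f'(m)}{f(m)}<-1.$$

Then $f$ dips at some $k$ for the score $\Gamma(\cdot/c)$, for all small $c>0$. For $f=g_\tau$, the condition is $\tau^2>2\log2$.

*Proof.* (a) Fix $k\ge\max(5,4A/q)$. The constants below do not depend on $\tau\ge1$ or on $v$. We have

$$R(v)-R_\infty\le\mathbb E\vartheta(G_v)^2-2\bar\varepsilon\,\big(\mathbb E\vartheta(G_v)-\vartheta(F)\big).\tag{11}$$

By Lemma 3.1(b), $|\vartheta(G_v)|$ is at most three times the fifth largest $|\varepsilon_j|$. Bounding a minimum by a geometric mean gives

$$\mathbb E\vartheta(G_v)^2\le9\binom k5\big(\mathbb E|\varepsilon_1|^{2/5}\big)^5\le Ce^{2\tau^2/5}.$$

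The same lemma gives $|\vartheta(F)|\le Ce^{C\tau}$. On the other hand, $\vartheta(G_v)\ge\min_j\varepsilon_j$, so

$$\mathbb E\vartheta(G_v)\ge e^{\tau^{3/2}}\big(p\,\mathbb P(N>\sqrt\tau)\big)^k-C\ge e^{\tau^{3/2}-C\tau}-C.$$

For large $\tau$, the last factor in (11) therefore exceeds one. Since $\bar\varepsilon\sim pe^{\tau^2/2}$, the right side of (11) tends to $-\infty$, uniformly in $v$.

(b) For odd $k$, the sample median is $m_k=F^{-1}(U)$, where $U$ has a symmetric beta law with variance $1/(4(k+2))$. Expand $F^{-1}$ to second order at $1/2$, and bound the tails as in Step 3 of Lemma 3.4. This gives

$$\mathbb E(m_k-m)=-\frac{f'(m)}{8f(m)^3k}+o(1/k),\qquad\mathbb E(m_k-m)^2=\frac1{4f(m)^2k}+o(1/k).$$

Consequently

$$\mathbb E(m_k-\bar\varepsilon)^2-(m-\bar\varepsilon)^2=\frac{1+(\bar\varepsilon-m)f'(m)/f(m)}{4f(m)^2k}+o(1/k).$$

Fix an odd $k$ for which this is negative. As $c\to0$, the score tends to a multiple of the sign function. So $\vartheta(F)\to m$, and $\vartheta(G_v)\to m_k$ almost surely. Domination by $\max_j|\varepsilon_j|$ gives the claim.

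For $g_\tau$, we have $m=1$, $f'(m)/f(m)=-1$ and $\bar\varepsilon=e^{\tau^2/2}$. ∎

By Theorem 4.1 and part (a), an arbitrarily small proportion of sufficiently dispersed lognormal outliers makes least squares cross-validation inconsistent, for every design and regression function allowed by (A1) and (A2).

## 7. Conclusions

With a fixed scale, an M-functional minimizes the expectation of its own loss, so that loss never prefers a finite sample to the target. Standardizing by the local MAD removes this protection. For every loss satisfying (A5), a generic error density makes some bounded number of neighbours score better than any consistent choice. Validating the conditional distribution function avoids the problem.

Theorem 4.2 gives no numerical bound on $K$, which may be large for nearly Gaussian errors. It does not cover criteria that are not averages of a loss, such as a robust scale of the residuals. Nor does it concern searches whose lower endpoint tends to infinity, as in [10], where the range itself ensures consistency.

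## References

[1] Azadkia, M. Optimal choice of k for k-nearest neighbor regression. arXiv:1909.05495, 2019.

[2] Azzedine, N., Laksaci, A. and Ould-Saïd, E. On robust nonparametric regression estimation for a functional regressor. *Statist. Probab. Lett.* 78 (2008), 3216–3221.

[3] Boente, G. and Fraiman, R. Robust nonparametric regression estimation for dependent observations. *Ann. Statist.* 17 (1989), 1242–1256.

[4] Boente, G. and Vahnovan, A. Strong convergence of robust equivariant nonparametric functional regression estimators. *Statist. Probab. Lett.* 100 (2015), 1–11.

[5] Carroll, R. J. On estimating variances of robust estimators when the errors are asymmetric. *J. Amer. Statist. Assoc.* 74 (1979), 674–679.

[6] Fissler, T., Frongillo, R., Hlavinová, J. and Rudloff, B. Forecast evaluation of quantiles, prediction intervals, and other set-valued functionals. *Electron. J. Stat.* 15 (2021), 1034–1084.

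[7] Gneiting, T. Making and evaluating point forecasts. *J. Amer. Statist. Assoc.* 106 (2011), 746–762.

[8] Guenani, S., Bouabsa, W. and Attouch, M. K. Robust equivariant nonparametric regression estimators for strongly mixing data using a k nearest neighbour approach. Published online 8 March 2023.

[9] Huber, P. J. Robust estimation of a location parameter. *Ann. Math. Statist.* 35 (1964), 73–101.

[10] Kara, L.-Z., Laksaci, A., Rachdi, M. and Vieu, P. Data-driven kNN estimation in nonparametric functional data analysis. *J. Multivariate Anal.* 153 (2017), 176–188.

[11] Knight, K. Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26 (1998), 755–770.

[12] Leung, D. H.-Y. Cross-validation in nonparametric regression with outliers. *Ann. Statist.* 33 (2005), 2291–2310.

[13] Li, K.-C. Consistency for cross-validated nearest neighbor estimates in nonparametric regression. *Ann. Statist.* 12 (1984), 230–240.

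[14] Li, Q., Lin, J. and Racine, J. S. Optimal bandwidth selection for nonparametric conditional distribution and quantile functions. *J. Bus. Econom. Statist.* 31 (2013), 57–65.

[15] Loog, M. and Duin, R. P. W. The dipping phenomenon. In *Structural, Syntactic, and Statistical Pattern Recognition*, Lecture Notes in Computer Science 7626, Springer, 2012, 310–317.

[16] Shorack, G. R. and Wellner, J. A. *Empirical Processes with Applications to Statistics*. Wiley, New York, 1986.

[17] Wang, F. T. and Scott, D. W. The $L_1$ method for robust nonparametric regression. *J. Amer. Statist. Assoc.* 89 (1994), 65–76.
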